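# On the Sets of Exponents for Which Rényi's Entropy Fails in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every positive exponent $r\ne1$, some source density is known to make Rényi's entropy fail as a blind source separation criterion. This paper studies all exponents together, for bounded densities with at least stretched-exponential decay. For identically distributed non-Gaussian sources and a fixed mixing direction, we characterize the possible signs, as a function of $r$, of the entropy of the mixture minus that of a source. There are only three constraints: the sign is positive at $r=1$, it changes only at zeros, and the sum of $r/(1+r^2)$ over the zeros is finite. Every such pattern is produced by a log-concave density. We then show that one non-Gaussian density, shared by the sources, can defeat every exponent of a set $R$ if and only if $1$ is not in the closure of $R$. Some function of the entropies with exponents in $R$ is a contrast if and only if $1\in R$ or $\sum_{r\in R}r/(1+r^2)=\infty$. In particular, no function of finitely many Rényi entropies other than Shannon's is a contrast on this class.**

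***Index Terms*—Blind source separation (BSS), contrast function, entropy power inequality, log-concave density, Müntz condition, Rényi's entropy.**

## I. Introduction

Blind source separation (BSS) aims to retrieve $K\ge2$ independent signals $\mathbf S=[S_1,\dots,S_K]^T$ from $\mathbf X=\mathbf{AS}$, where the invertible matrix $\mathbf A$ is unknown. A common method selects a matrix $\mathbf B$ for which the normalized components of $\mathbf{BX}$ have small entropy. With Shannon's entropy, this succeeds when at most one source is Gaussian [7]. Rényi's entropy was proposed as a substitute [9]. However, Pham, Vrins and Verleysen [14, Theorem 3] proved that for every positive exponent $r\ne1$, the substitute fails for some generalized Gaussian density.

Their counterexamples are super-Gaussian for $r<1$ and sub-Gaussian for $r>1$. This leaves room for two remedies, which the conclusion of [14] doubts but does not rule out. One is to adapt the exponent to the sources. The other is to transform the criterion, as one does by taking the absolute value of the kurtosis; more generally, one could combine several exponents. The later work on Rényi entropy power inequalities, reviewed in Section VI, treats one exponent at a time and does not decide these questions.

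We answer both questions for bounded densities with at least stretched-exponential decay. Section II defines the criteria. Section III gives the main result, Theorem 1. For identically distributed sources and any fixed mixture, it describes exactly the possible sets of exponents at which the mixture has a smaller, equal or larger entropy than a source. Section IV derives necessary and sufficient conditions concerning the two remedies. Section V gives complements, based on explicit densities, for compact and for finite sets of exponents. The longer proofs are in the Appendix.

## II. Entropy-Based Criteria for BSS

The Rényi entropy of a variable $Y$ with density $p$ is

$$H_r(Y)=H_r(p)=\frac1{1-r}\log\int p^r,\qquad H_1(p)=-\int p\log p. \tag{1}$$

Exponents belong to $(0,\infty)$. We write $\mathcal P$ for the class of densities such that $p(x)\le C\exp(-c|x|^\alpha)$ for some $C,c,\alpha>0$. It contains all log-concave and all generalized Gaussian densities, and it is stable under convolution and affine changes of variable. On $\mathcal P$, the entropy $H_r$ is finite and continuous in $r$. The standard Gaussian density is denoted by $\gamma$.

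The number $K\ge2$ is fixed. The sources have densities in $\mathcal P$, zero mean and unit variance. A unit row vector $\mathbf w$ is *mixing* if it has at least two nonzero entries.

Let $G$ be a real functional of the law of $Y$, invariant under $Y\mapsto aY+b$ for $a\neq0$. In terms of $\mathbf W=\mathbf{BA}$, the *deflation* and *simultaneous* criteria are

$$G(\mathbf{wS})\qquad\text{and}\qquad \log|\det\mathbf W|+\sum_{i=1}^K G(\mathbf w_i\mathbf S). \tag{2}$$

They are maximized over unit vectors $\mathbf w$ and over invertible matrices with unit rows $\mathbf w_i$, respectively. The criteria of [14] are equivalent to (2) with

$$G_r(Y)=-H_r\big(Y/\sqrt{\operatorname{var}Y}\big).$$

A criterion *separates* given sources if it attains its maximum, and does so only at nonmixing vectors or, in the simultaneous case, at signed permutation matrices. It is a *contrast on $\mathcal P$* if it separates all sources of which at most one is Gaussian.

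We use the entropy power inequality in the following form [6], [8]. For mixing $\mathbf w$,

$$H_1(\mathbf{wS})\ge\sum_i w_i^2H_1(S_i), \tag{3}$$

and the inequality is strict unless every $S_i$ with $w_i\ne0$ is Gaussian. Hence $G_1$ gives a deflation contrast on $\mathcal P$. It also gives a simultaneous contrast, which is minus the mutual information up to a constant [7].

When the sources share a density $p$, define the *entropy gain*

$$\Delta_p(\mathbf w,r)=H_r(\mathbf{wS})-H_r(S_1). \tag{4}$$

In this case, two observations let us treat both criteria together.

- **(O1)** If $G(\mathbf{wS})<G(S_1)$ for all mixing $\mathbf w$, both criteria separate the sources. Indeed, $|\det\mathbf W|\le1$ by Hadamard's inequality.
- **(O2)** If $p$ is even and $G(\mathbf{wS})\ge G(S_1)$ for a mixing vector $\mathbf w=[\cos\theta,\sin\theta,0,\dots,0]$, neither criterion separates them. Indeed, the rotation by $\theta$ in the first two coordinates has determinant one, and its first two outputs have the law of $\mathbf{wS}$.

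## III. On the Sign of the Entropy Gain

### A. Necessary Conditions

Call a set $R\subset(0,\infty)$ *thin* if

$$\sum_{r\in R}\frac r{1+r^2}<\infty. \tag{5}$$

A thin set has no accumulation point in $(0,\infty)$. The series is that of the full Müntz theorem [4]. The next lemma is the classical uniqueness argument behind that theorem, applied to $\int p^z$.

**Lemma 1:** If $p,q\in\mathcal P$ and $H_r(p)=H_r(q)$ on a set of exponents that is not thin, then $H_r(p)=H_r(q)$ for all $r>0$.

*Proof:* The function $D(z)=\int(p^z-q^z)$, with $0^z=0$, is holomorphic for $\operatorname{Re}z>0$. For some $C,M,\alpha>0$,

$$|D(z)|\le CM^{\operatorname{Re}z}(\operatorname{Re}z)^{-1/\alpha}.$$

On the disc $|z-1|<1$ we have $\operatorname{Re}z>|z|^2/2$, so $z^nD(z)$ is bounded there for any integer $n\ge2/\alpha$. Also, $M^{-z}D(z)$ is bounded on $\operatorname{Re}z>1/2$, which $z\mapsto1-1/z$ maps onto the unit disc.

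The zeros $a_j$ of a nonzero bounded holomorphic function on the unit disc satisfy $\sum(1-|a_j|)<\infty$ [17, Ch. 15]. If $D\not\equiv0$, its positive zeros therefore satisfy $\sum_{r\le1}r<\infty$ and $\sum_{r\ge1}1/r<\infty$, so they form a thin set. Hence $D\equiv0$. The case $r=1$ follows by continuity. □

Now let $p\in\mathcal P$ be non-Gaussian and let $\mathbf w$ be mixing. The gain $\Delta_p(\mathbf w,\cdot)$ is continuous, and it is positive at $1$ by (3). By Lemma 1, its zero set is thin. We show next that its sign obeys no other constraint.

### B. Construction of the Sources

Let $p=e^{-V}$ be an even density with $V$ strictly convex, and let $\rho_p(s)$ be half the length of the interval $\{V<s\}$. Fubini's theorem gives

$$\int p^r=2r\int\rho_p(s)e^{-rs}ds,\qquad \int x^2p(x)\,dx=\frac23\int\rho_p(s)^3e^{-s}ds. \tag{6}$$

If $m$ is the density of $\mathbf{wS}$, the sign of the gain is thus governed by the Laplace transform of $\rho_p-\rho_m$. The difficulty is to prescribe this difference exactly, since $m$ depends on $p$.

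Write $L_\eta(z)=\int\eta(s)e^{-zs}ds$ and $s_0=\frac12\log2\pi$, and note that $s_0<1$. A real Schwartz function $\eta$ is *admissible* if $L_\eta(1)=0$ and $\eta$ vanishes on $(-\infty,s_1]$ for some $s_1>s_0$. The following lemma, proved in Appendix A, is the core of the paper.

**Lemma 2:** Let $\mathbf w$ be mixing. Let $\eta_1,\eta_2$ be linearly independent admissible functions with $L_{\eta_2}'(1)\ne0$. For every sufficiently small $\delta>0$, there are a real number $\beta$ and an even non-Gaussian density $p=e^{-V}$ of unit variance such that $V\in C^2$, $(1+\delta)^{-1}\le V''\le1+\delta$, and

$$\rho_p-\rho_m=\delta^2\eta_1+\beta\eta_2. \tag{7}$$

Here $m$ is the density of $\mathbf{wS}$ when all sources have density $p$.

We also need Laplace transforms with given zeros. They are built in Appendix B.

**Lemma 3:** Let $(r_j)$ be a finite or infinite sequence in $(0,\infty)\setminus\{1\}$ with $\sum r_j/(1+r_j^2)<\infty$. Put

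$$\Pi(z)=\prod_j\operatorname{sign}(1-r_j)\frac{z-r_j}{z+r_j},\qquad g(z)=\exp\big(-z-z^{1/2}-z^{-1/2}\big). \tag{8}$$

On $\operatorname{Re}z>0$, the product converges, its zeros are the $r_j$ counted with multiplicity, and $\Pi(1)>0$. For every real polynomial $Q$, there is a real Schwartz function $\eta$, vanishing on $(-\infty,1]$, with $L_\eta=Q\,\Pi\,g$.

These two lemmas lead to the main result.

**Theorem 1:** Fix a mixing vector $\mathbf w$ and a function $\sigma:(0,\infty)\to\{-1,0,1\}$. The following are equivalent.

1. There is a non-Gaussian $p\in\mathcal P$ such that $\operatorname{sign}\Delta_p(\mathbf w,r)=\sigma(r)$ for all $r>0$.
2. We have $\sigma(1)=1$, the zero set of $\sigma$ is thin, and $\sigma$ is constant on every interval on which it does not vanish.

When these hold, for any $\delta>0$ one can take $p$ even, of unit variance, and such that $(1+\delta)^{-1}\le(-\log p)''\le1+\delta$.

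*Proof:* Section III-A shows that 1) implies 2). Assume 2). Form a sequence $(r_j)$ by listing each zero of $\sigma$ once if $\sigma$ changes sign there, and twice otherwise. Then $\operatorname{sign}\Pi=\sigma$ on $(0,\infty)$.

Lemma 3 provides admissible functions with

$$L_{\eta_1}(z)=-(1-z)^3\Pi(z)g(z),\qquad L_{\eta_2}(z)=(1-z)\Pi(z)g(z).$$

They are linearly independent, and $L'_{\eta_2}(1)\ne0$. Take $p$ from Lemma 2, decreasing $\delta$ if necessary. By (6) and (7),

$$\int p^r-\int m^r=2r(1-r)\,\Pi(r)g(r)\,\big[\beta-\delta^2(1-r)^2\big]. \tag{9}$$

Differentiating at $r=1$ gives $\Delta_p(\mathbf w,1)=-2\Pi(1)g(1)\beta$. Since $p$ is not Gaussian, (3) forces $\beta<0$. The bracket in (9) is therefore negative for every $r$.

For $r\ne1$, the gain has the sign of $(\int m^r-\int p^r)/(1-r)$. By (9), this is the sign of $\Pi(r)$. □

## IV. Consequences for the Contrast Property

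### A. Adapting the Exponent

The next lemma, proved in Appendix C, limits the set of exponents that one density can defeat.

**Lemma 4:** For every non-Gaussian $p\in\mathcal P$, there is an $\varepsilon>0$, depending on $p$ and $K$, such that $\Delta_p(\mathbf w,r)>0$ for all mixing $\mathbf w$ and all $r$ with $|r-1|<\varepsilon$.

There is no other limit.

**Theorem 2:** Let $R\subset(0,\infty)$, and consider either criterion in (2). There are sources with a common non-Gaussian density in $\mathcal P$ that are separated by no $G_r$ with $r\in R$ if and only if $1$ is not in the closure of $R$.

In that case, the density can be taken even and log-concave, with

$$H_r\Big(\frac{S_1+S_2}{\sqrt2}\Big)<H_r(S_1)\qquad\text{for all }r\in R.$$

*Proof:* Necessity follows from Lemma 4 and (O1). For sufficiency, choose $d\in(0,1)$ such that $[1-d,1+d]$ does not meet $R$. Apply Theorem 1 with $\sigma(r)=\operatorname{sign}(d-|r-1|)$ and $\mathbf w=[1,1,0,\dots,0]/\sqrt2$. Then use (O2). □

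Thus a rule that selects $r$ from a set bounded away from $1$ fails for some sources, even if it knows their density and may choose on either side of $1$.

### B. Combining Several Entropies

A functional $G$ is *based on $R$* if $G=F\big((G_r)_{r\in R}\big)$ for some function $F:\mathbb R^R\to\mathbb R$. No continuity or monotonicity is required of $F$. The definition covers sign changes, absolute deviations from the Gaussian value, and differences or maxima of entropies.

**Theorem 3:** Let $R\subset(0,\infty)$, and consider either criterion in (2). Some functional based on $R$ gives a contrast on $\mathcal P$ if and only if

$$1\in R\qquad\text{or}\qquad\sum_{r\in R}\frac r{1+r^2}=\infty.$$

Otherwise, there is one even, log-concave, non-Gaussian source density for which every functional based on $R$ fails to separate.

*Proof:* If the condition holds, the values $(G_r)_{r\in R}$ determine $G_1$ on $\mathcal P$, either trivially or by Lemma 1. Thus $G_1$ is itself based on $R$.

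If it does not hold, apply Theorem 1 with $\sigma=0$ on $R$ and $\sigma=1$ elsewhere. We obtain sources for which $S_1$ and $(S_1+S_2)/\sqrt2$ have the same variance and the same $H_r$ for all $r\in R$. Every functional based on $R$ gives them the same value, and (O2) applies. □

For example, a contrast can be based on the exponents $2,3,4,\dots$, but not on $4,9,16,\dots$.

Lemma 2 is not tied to power functions. It also singles out Shannon's entropy among more general integral functionals.

**Theorem 4:** Let $\Phi_1,\dots,\Phi_n$ be real analytic on $(0,\infty)$, with $\Phi_k(0)=0$ and $\Phi_k(t)=O(t^a)$ as $t\to0$, for some $a>0$. Let $\bar p_Y$ be the density of $Y/\sqrt{\operatorname{var}Y}$. For either criterion in (2), some function of the $n$ numbers $\int\Phi_k(\bar p_Y)$ gives a contrast on $\mathcal P$ if and only if $t\log t$ is a linear combination of $t,\Phi_1(t),\dots,\Phi_n(t)$.

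*Proof:* If such a combination exists, $G_1$ is a function of these numbers.

Suppose that none exists. By analyticity, none exists on $(0,e^{-s_0})$ either. Hence $se^{-s}$ is not in the span of $e^{-s}$ and the functions $\Phi_k'(e^{-s})e^{-s}$ on $(s_0,\infty)$, since integrating such a relation would produce the combination.

By linear algebra, some $\eta_2\in C_c^\infty(s_0,\infty)$ is orthogonal to these $n+1$ functions but not to $se^{-s}$. Choose $\eta_1\in C_c^\infty(s_0,\infty)$ orthogonal to the same $n+1$ functions and linearly independent of $\eta_2$. Lemma 2 with $\mathbf w=[1,1,0,\dots,0]/\sqrt2$ gives unit-variance densities $p$ and $m$. By Fubini's theorem,

$$\int\big[\Phi_k(p)-\Phi_k(m)\big]=2\int(\rho_p-\rho_m)(s)\,\Phi_k'(e^{-s})e^{-s}ds=0. \tag{10}$$

Observation (O2) ends the proof. □

## V. Further Results for Explicit Source Densities

Theorem 1 controls all exponents at one mixing vector. On compact sets of exponents, Hermite perturbations of $\gamma$ control all mixing vectors.

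**Theorem 5:** Let $R_+$ and $R_-$ be disjoint compact subsets of $(0,\infty)\setminus\{1\}$. There is an even $p\in\mathcal P$, with a fourth cumulant of either prescribed sign, such that $\pm\Delta_p(\mathbf w,r)>0$ for all $r\in R_\pm$ and all mixing $\mathbf w$.

Thus both criteria separate these sources for $r\in R_+$. For $r\in R_-$, the sources are the global *minimum* points of the deflation criterion.

*Proof:* Put $\tau=\tau(r)=(1-r)/r$. Cover $\tau(R_+)\cup\tau(R_-)$ by finitely many disjoint compact intervals that avoid $0$, each meeting exactly one of the two sets.

Define a $C^1$ function $a$ by starting from $a(0)=0$, with $a'(0)$ of the prescribed sign, and moving away from $0$ on each side. On an interval attached to $R_+$, require that $\tau a'(\tau)<0$ and that $a(\tau)$ be smaller than all earlier values. On an interval attached to $R_-$, require the opposite. The gaps between the intervals leave room for this. By compactness, for some $c>0$,

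$$\pm\big[a(t\tau)-a(\tau)\big]\ge c(1-t),\qquad 0\le t\le1,\quad\tau\in\tau(R_\pm). \tag{11}$$

This property survives small $C^1$ perturbations, with a smaller $c$. We may therefore take $a$ to be a polynomial with $a(0)=0$ and positive leading coefficient.

Write $\tau a(\tau)=\sum_{j\ge2}(2j-1)!!\,c_j\tau^j$, and put $P=\sum_jc_j\mathrm{He}_{2j}$, where the $\mathrm{He}_n$ are the monic Hermite polynomials for $\gamma$. The polynomial $P$ is bounded below. For small $\varepsilon>0$, the function $p=\gamma(1+\varepsilon P)$ is thus a density, with unit variance and fourth cumulant $8\varepsilon a'(0)$. Since $p\ge(1-C\varepsilon)\gamma$, both $p$ and the density $m$ of $\mathbf{wS}$ exceed $\gamma/2$.

Multiplying characteristic functions gives

$$m=\gamma\,(1+\varepsilon P_{\mathbf w}+\varepsilon^2T),\qquad P_{\mathbf w}=\sum_jc_j\Big(\sum_iw_i^{2j}\Big)\mathrm{He}_{2j},$$

where $T$ is a polynomial of bounded degree. Let $d=1-\max_iw_i^2$. The coefficients of $P_{\mathbf w}-P$ are $O(d)$. So are those of $T$, because each of its terms contains a factor $w_i^2w_k^2$ with $i\ne k$.

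The mean value theorem now gives, uniformly in $\mathbf w$ and in $r\in R_+\cup R_-$,

$$\int m^r-\int p^r=\varepsilon r\int\gamma^r(P_{\mathbf w}-P)+O(\varepsilon^2d).$$

The generating function of the Hermite polynomials yields $\int\gamma^r\mathrm{He}_{2j}=(2j-1)!!\,\tau^j\int\gamma^r$, as in [3, Lemma 6.1]. Hence

$$\frac{\int m^r-\int p^r}{1-r}=\varepsilon\Big(\int\gamma^r\Big)\sum_iw_i^2\big[a(w_i^2\tau)-a(\tau)\big]+O(\varepsilon^2d).$$

By (11), the sum has the required sign and modulus at least $cd$. It remains to take $\varepsilon$ small. □

The failure in Theorem 3 comes from a tie between a mixture and the sources. For finitely many exponents, accepting ties does not help, unless the criterion is constant near the Gaussian values.

**Theorem 6:** Let $R$ be finite, with $1\notin R$. There is a neighborhood $N$ of $(-H_r(\gamma))_{r\in R}$ with the following property. If $G=F((G_r)_{r\in R})$ and $F$ is not constant on $N$, then

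$$G(S_1\cos\theta+S_2\sin\theta)>G(S_1)$$

for some $\theta$ and some common even, non-Gaussian source density in $\mathcal P$.

*Proof:* Choose $\theta\in(0,\pi/2)$ so that the $3|R|$ nonzero numbers $\tau(r)$, $\tau(r)\cos^2\theta$ and $\tau(r)\sin^2\theta$ are distinct. Let $p=\gamma+h$, where $h\in C_c^\infty$ is even and $\int h=\int x^2h=0$. Let $m$ be the density of the mixture.

On a finite-dimensional space of such $h$, we have $|h|\le C\|h\|\gamma$. The map $h\mapsto(\int p^r,\int m^r)_{r\in R}$ is therefore $C^1$ near $0$. Put $k_t(y)=\exp\{ty^2/(2+2t)\}$. A Gaussian integration identifies its derivative at $0$:

- the derivative of $\int p^r$ is integration against a positive multiple of $k_{\tau(r)}$;
- the derivative of $\int m^r$ is integration against a combination of $k_{\tau(r)\cos^2\theta}$ and $k_{\tau(r)\sin^2\theta}$ with positive coefficients.

These $3|R|$ even functions, together with $1$ and $y^2$, are linearly independent. So the derivative is invertible on a suitable space of dimension $2|R|$.

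By the inverse function theorem, there is a neighborhood $N$ such that every pair in $N\times N$ occurs as the values of $(G_r)_{r\in R}$ at a source and at its mixture. Choose a pair for which $F$ is larger at the second point. The two points differ, so $p$ is not Gaussian. □

## VI. Discussion and Comparison With Earlier Work

The closest result is [14, Theorem 3]. There, a second-order expansion at the separating point shows that a generalized Gaussian density defeats an interval of exponents on one side of $1$. The existence statement of that theorem, that every $r\ne1$ fails for some density, is the case $R=\{r\}$ of Theorem 2. Theorem 2 treats both sides of $1$ with one density, and Theorem 1 lists all possible patterns at a given mixture. Theorem 5 shows that the good exponents need not form an interval and cannot be inferred from the sign of the kurtosis.

Separation is closely related to the inequality $e^{2H_r(X+Y)}\ge e^{2H_r(X)}+e^{2H_r(Y)}$ for independent variables. Its failure was also studied for $r>1$ in [2], for $r<1$ in [11], and with one Gaussian summand in [19]. Valid versions with an additional constant or power appear in [1], [2] and [15], and their sharpness uniformly in the dimension is studied in [18]. For $r>1$, Bobkov and Marsiglietti [3] relate the eventual monotonicity of $H_r$ in the central limit theorem to the third and fourth cumulants.

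Those works quantify the behavior at a given exponent. Theorem 1 with $\mathbf w=[1,1]/\sqrt2$ addresses a different question. For an identically distributed pair in $\mathcal P$, it determines on which sets of exponents the inequality can be strict, an equality, or false. We know of no earlier result of this kind.

Several of our tools are classical.

- The recovery of the level sets of a density from the integrals $\int p^r$ is the entropic moment problem [16]. We claim no novelty for Lemma 1 or for the positive half of Theorem 3.
- Comparing $L^r$ norms through distribution functions is the method of [13].
- Damped Blaschke products come from the standard proof of the Müntz–Szász theorem [17].
- Appendix A uses the marginal Hessian estimate of [5] and a drift and minorization argument of the type used for Markov chains [12].
- Appendix C combines the local viewpoint of [14] with the variational form of Fisher information [10].

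The new step is Lemma 2. Two unrelated densities with equal entropies on $R$ say nothing about separation; one of them must be the density of a mixture of independent copies of the other.

The results have limits. The counterexamples are close to Gaussian, and we do not estimate the size of their entropy gain. The exact thresholds within the generalized Gaussian family are not determined here. Finally, when $1\notin R$, the contrast in Theorem 3 is Shannon's entropy recovered by analytic continuation, and is not proposed as an algorithm.

## VII. Conclusion

For identically distributed non-Gaussian sources in $\mathcal P$ and a fixed mixture, the entropy power inequality at $r=1$ and analyticity in $r$ account for all constraints on the sign of the entropy gain. This remains true for log-concave sources. Adapting the exponent can be safe on $\mathcal P$ only if $1$, or exponents arbitrarily close to it, are allowed. Combining exponents gives a contrast on $\mathcal P$ only if they already determine Shannon's entropy.

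## Appendix

### A. Proof of Lemma 2

We obtain $p$ as a fixed point of the operation "mix, then shift the level sets". Delete the zero entries of $\mathbf w$, so that $K\ge2$ and $0<|w_j|\le\omega<1$ for all $j$. Constants depend only on $\mathbf w,\eta_1,\eta_2$, and $\delta$ is taken small in terms of them.

*1) A Convex Set of Curvatures:* Put

$$\ell(x)=\frac1{1+x^2},\qquad\Lambda(x)=1+\delta\big(1-\kappa\ell(x)\big),$$

where $\kappa\in(0,1/4]$ is fixed in step 2. Let $\mathcal C$ be the set of even, positive, continuous functions $u$ with

$$\max(u,1/u)\le\Lambda,\qquad\Big|\int(u-1)\gamma\Big|\le\delta^{3/2}.$$

This set contains the constant $1$, is convex, and is closed under locally uniform convergence. Its elements satisfy $|u-1|\le\delta$.

Any even density $e^{-V}$ with $|V''-1|\le\delta$ satisfies

$$V(x)=s_0+\frac{x^2}2+O\big(\delta(1+x^2)\big),\qquad|V'(x)-x|\le\delta|x|, \tag{12}$$

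$$\int x^2e^{-V}=1-\int(V''-1)\gamma+O(\delta^2). \tag{13}$$

Estimate (12) follows by integration and normalization. It implies $x^2/4\le V(x)\le C+x^2$.

For (13), put $v=V-V(0)-x^2/2$. Then $e^{-v}=1-v+O(\delta^2x^4e^{\delta x^2/2})$, so the variance is $1-\int(x^2-1)v\gamma+O(\delta^2)$. Since $(x^2-1)\gamma=\gamma''$, two integrations by parts give (13).

For $u\in\mathcal C$, let $p=e^{-V}$ be the even density with $V''=u$. Let $m=e^{-U}$ be the density of $\mathbf{wS}$, which is also even. By (13), both have variance $1+O(\delta^{3/2})$.

*2) Mixing Improves the Curvature Bounds:* Write $\mathbf S=x\mathbf w^T+\mathbf y$ with $\mathbf y\perp\mathbf w^T$, and put $\Psi(x,\mathbf y)=\sum_jV(S_j)$. Then $m(x)=\int e^{-\Psi}d\mathbf y$. Let $E_x$ denote expectation for the conditional density $e^{-\Psi}/m(x)$. Differentiation gives

$$U''(x)=E_x\Psi_{xx}-\operatorname{var}_x\Psi_x\le\sum_jw_j^2E_xu(S_j).$$

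The Brascamp–Lieb inequality [5, Theorem 4.1] concerns a density $e^{-\psi}$ where $\psi\in C^2$ has a positive definite Hessian. It states that $\operatorname{var}f\le E[\nabla f^T(\nabla^2\psi)^{-1}\nabla f]$ for $f\in C^1$ of finite variance. Applying it in $\mathbf y$ to $f=\Psi_x$ and using the Schur complement formula, we get

$$U''(x)\ge E_x\big[\Psi_{xx}-\Psi_{x\mathbf y}\Psi_{\mathbf{yy}}^{-1}\Psi_{\mathbf yx}\big]=E_x\Big[\Big(\sum_j\frac{w_j^2}{u(S_j)}\Big)^{-1}\Big].$$

Jensen's inequality then shows that, for both signs,

$$U''(x)^{\pm1}\le\sum_jw_j^2\,E_x\big[u(S_j)^{\pm1}\big]. \tag{14}$$

*Large $|x|$.* Integration by parts gives $E_x[\mathbf y\cdot\nabla_{\mathbf y}\Psi]=K-1$. By (12),

$$\mathbf y\cdot\nabla_{\mathbf y}\Psi\ge|\mathbf y|^2-\delta|\mathbf y|(|x|+|\mathbf y|)\ge\tfrac12|\mathbf y|^2-\tfrac12\delta x^2.$$

So $E_x|\mathbf y|^2\le2K+\delta x^2$. For small $\delta$, it follows that

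$$(E_xS_j^2)^{1/2}\le\frac{1+\omega}2|x|+\sqrt{2K}.$$

Since $(1+\omega)/2<1$, there are $x_0>0$ and $c_0\in(0,1]$, depending only on $\mathbf w$, such that

$$E_x\ell(S_j)\ge\frac1{1+E_xS_j^2}\ge(1+c_0)\ell(x)\qquad(|x|\ge x_0).$$

For these $x$, we have $E_xu(S_j)^{\pm1}\le E_x\Lambda(S_j)\le\Lambda(x)-c_0\kappa\delta\ell(x)$.

*Bounded $|x|$.* The conditional density of $S_j$ at $y$ is $p(y)m_j(x-w_jy)/m(x)$, where $m_j$ is the density of $\sum_{i\ne j}w_iS_i$. By (12), it is at least $c_1\gamma(y)$ for $|x|\le x_0$ and $|y|\le3$. Here $c_1\in(0,1]$ depends only on $\mathbf w$.

The functions $f_\pm=1+\delta-u^{\pm1}$ take values in $[0,2\delta]$. Since $1/u\le2-u+2\delta^2$, both satisfy $\int f_\pm\gamma\ge\delta-\delta^{3/2}-2\delta^2$. By Chebyshev's inequality, the region $|y|>3$ contributes at most $2\delta/9$. Thus $\int_{-3}^3f_\pm\gamma\ge\delta/2$.

Now fix $\kappa=c_1/4$. For $|x|\le x_0$, we obtain

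$$E_xu(S_j)^{\pm1}\le1+\delta-2\kappa\delta\le\Lambda(x)-\kappa\delta\ell(x).$$

Combining the two ranges with (14) gives

$$U''(x)^{\pm1}\le\Lambda(x)-c_0\kappa\delta\ell(x)\qquad\text{for all }x. \tag{15}$$

In particular, $U$ satisfies (12).

*3) Shifting the Level Sets:* For $|\beta|\le\delta^{5/4}$, put

$$\zeta=\delta^2\eta_1+\beta\eta_2,\qquad h(x)=x+\operatorname{sign}(x)\,\zeta(U(x)).$$

Since $U(0)=s_0+O(\delta)$, admissibility gives $h(x)=x$ near $0$. Hence $h$ is as smooth as $U$. The $\eta_i$ are Schwartz functions, while $U\ge x^2/4$, $|U'|\le2|x|$ and $|U''|\le2$. Therefore

$$|h(x)-x|+|h'(x)-1|+|h''(x)|\le C\delta^{5/4}(1+|x|)^{-3}. \tag{16}$$

So $h$ is an odd increasing diffeomorphism of $\mathbb R$. Define $\widetilde V=U\circ h^{-1}$, $\widetilde p=e^{-\widetilde V}$ and $\widetilde u=\widetilde V''$. By (16),

$$\widetilde u(h(x))=\frac{U''(x)}{h'(x)^2}-\frac{U'(x)h''(x)}{h'(x)^3}=U''(x)+O\big(\delta^{5/4}\ell(x)\big). \tag{17}$$

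Also, $\Lambda(h(x))=\Lambda(x)+O(\delta^{9/4}\ell(x))$. The margin in (15) absorbs both errors, so $\widetilde u>0$ and $\max(\widetilde u,1/\widetilde u)\le\Lambda$.

By construction, $\rho_{\widetilde p}=\rho_m+\zeta$. Since $L_\zeta(1)=0$, formula (6) shows that $\widetilde p$ is a probability density.

*4) Fixing the Variance:* The variance of $\widetilde p$ is the polynomial

$$\chi(\beta)=\frac23\int(\rho_m+\delta^2\eta_1+\beta\eta_2)^3e^{-s}ds.$$

We have $\rho_m(s)^2\le4s$ for $s\geq0$. Step 1 therefore gives $\chi(0)=1+O(\delta^{3/2})$.

On the support of $\eta_2$, estimate (12) for $U$ gives $\rho_m(s)^2=2(s-s_0)+O(\delta(1+s))$. Hence, uniformly for $|\beta|\le\delta^{5/4}$,

$$\chi'(\beta)=2\int(\rho_m+\zeta)^2\eta_2\,e^{-s}ds=-4L_{\eta_2}'(1)+O(\delta).$$

This is bounded away from zero. Since $\delta^{3/2}=o(\delta^{5/4})$, exactly one $\beta$ in this range satisfies $\chi(\beta)=1$, and we choose it.

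Now (13), applied to $\widetilde p$, gives $\int(\widetilde u-1)\gamma=O(\delta^2)$. Thus $\widetilde u\in\mathcal C$.

*5) The Fixed Point:* The functions $p,p',p''$ are bounded in modulus by $Ce^{-x^2/8}$, uniformly on $\mathcal C$. The density $m$ is a convolution of at least two dilates of $p$, so it is $C^3$ with uniformly bounded derivatives. It is also uniformly bounded below on compact sets. Hence $U'''$, $h'''$ and $\widetilde u'$ are locally bounded, uniformly in $u$. By the Arzelà–Ascoli theorem, the map $u\mapsto\widetilde u$ has a relatively compact image in $C(\mathbb R)$.

This map is continuous. If $u_n\to u$ locally uniformly, dominated convergence shows that $U_n\to U$ locally uniformly with two derivatives. Then $\rho_{m_n}\to\rho_m$ pointwise, and the coefficients of $\chi_n$ converge. So $\beta_n\to\beta$, by uniqueness of the root. Formula (17) now gives $\widetilde u_n\to\widetilde u$ locally uniformly.

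By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty closed convex subset of a Fréchet space has a fixed point if its image is relatively compact. At a fixed point, the even densities $p$ and $\widetilde p$ have the same second logarithmic derivative, so they coincide. Thus $p$ has unit variance and satisfies (7).

If $p$ were Gaussian, then $m=p$ and $\delta^2\eta_1+\beta\eta_2=0$. This contradicts linear independence. □

### B. Proof of Lemma 3

Let $b_j$ be the $j$th factor in (8). Then $|1-b_j(z)|$ equals $2r_j/|z+r_j|$ if $r_j<1$, and $2|z|/|z+r_j|$ if $r_j>1$. The product therefore converges absolutely and locally uniformly off $(-\infty,0]$. It has the stated zeros, and $\Pi(1)>0$ because every $b_j(1)>0$.

For $\operatorname{Re}z\ge0$ and $z\ne0$, we have $|b_j|\le1$ and $|z+r_j|^2\ge|z|^2+r_j^2$. Hence, for $n\ge1$,

$$|b_j^{(n)}(z)|=\frac{2\,n!\,r_j}{|z+r_j|^{n+1}}\le2\,n!\,\big(1+|z|^{-1}\big)^{n+1}\frac{r_j}{1+r_j^2}.$$

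Leibniz's rule, applied to the partial products, gives $|\Pi^{(n)}(z)|\le C_n(1+|z|^{-1})^{2n}$.

On the same set, $\operatorname{Re}z^{\pm1/2}\ge|z|^{\pm1/2}/\sqrt2$. So the function $f(z)=Q(z)\Pi(z)\exp(-z^{1/2}-z^{-1/2})$ and all its derivatives tend to zero faster than any power, both at $0$ and at $\infty$. It follows that

$$\eta_0(s)=\frac1{2\pi}\int f(iy)e^{iys}dy$$

is a Schwartz function. It is real because $f(\bar z)=\overline{f(z)}$. It vanishes for $s\le0$, as one sees by closing the contour in the right half-plane.

The bounded holomorphic functions $L_{\eta_0}$ and $f$ have the same continuous boundary values, so they coincide. Take $\eta(s)=\eta_0(s-1)$. □

### C. Proof of Lemma 4

We may assume that $p$ has zero mean and unit variance. Suppose that $\Delta_p(\mathbf w_n,r_n)\le0$ for some mixing vectors $\mathbf w_n\to\mathbf w$ and exponents $r_n\to1$. By (3), $r_n\ne1$.

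Every unit vector has an entry of modulus at least $K^{-1/2}$. Conditioning on the other sources shows that the densities $m_n$ of $\mathbf w_n\mathbf S$ obey a common bound $C\exp(-c|x|^\alpha)$. They also converge in $L^1$ to the density of $\mathbf{wS}$. For large $n$, we have $|m_n^{r_n}-m_n|\le C|1-r_n|\,m_n^{1/2}$, so dominated convergence gives $\Delta_p(\mathbf w,1)\le0$. By (3), $\mathbf w$ is not mixing.

After a permutation and an overall change of sign, we can therefore write

$$\mathbf w_n\mathbf S=\frac{S_1+t_nY_n}{\sqrt{1+t_n^2}},\qquad0<t_n\to0.$$

Here $Y_n$ is independent of $S_1$ and has zero mean, unit variance and a uniformly bounded fourth moment. From now on, we omit the index $n$.

There is a $\varphi\in C_c^\infty$ with $(\int p\varphi')^2>\int p\varphi^2$. Otherwise, the opposite inequality would extend by truncation to $\varphi=x+\lambda\psi$, for $\psi\in C_c^\infty$ and real $\lambda$. It is an equality at $\lambda=0$, so $\int p\psi'=\int xp\psi$ for all $\psi$, and $p$ would be Gaussian. Moreover, $\int p\varphi^2>0$, because $\varphi'=0$ almost everywhere on $\{\varphi=0\}$. Put

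$$J=\frac{(\int p\varphi')^2}{\int p\varphi^2}>1.$$

Let $a(x)=p(x-tY)$. Then $q(x)=Ea(x)$ is the density of $S_1+tY$. For $r<2$, the second derivative of $y^r/(r(r-1))$ is decreasing. Expanding this function around $q(x)$, taking expectations and then integrating gives

$$I:=\frac{\int p^r-\int q^r}{r(r-1)}\ge\frac12E\int(a-q)^2\max(a,q)^{r-2}dx,$$

where the integrand is zero if $a=q=0$. By the Cauchy–Schwarz inequality,

$$\Big(E\int(a-q)Y\varphi\,dx\Big)^2\le2I\cdot E\int\max(a,q)^{2-r}Y^2\varphi^2dx.$$

The expectation on the left equals $E[Y\varphi(S_1+tY)]=t\int p\varphi'+O(t^2)$. The expectation on the right tends to $\int p\varphi^2$, because $p$ is bounded, $r\to1$, translations are continuous in $L^1$, and $EY^4$ is bounded. Thus $I\ge(J/2+o(1))t^2$.

Finally,

$$H_r(q)-H_r(p)=\frac1{1-r}\log\Big(1+\frac{(1-r)\,r\,I}{\int p^r}\Big).$$

The right-hand side increases with $I$, and $\int p^r\to1$. Therefore

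$$\Delta_p(\mathbf w_n,r_n)=H_r(q)-H_r(p)-\tfrac12\log(1+t^2)\ge\Big(\frac{J-1}2+o(1)\Big)t^2.$$

This is positive for large $n$, a contradiction. □
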